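# The Price of a Shared Seed in Wasserstein Generalization Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-subset Wasserstein bound of Rodríguez-Gálvez, Bassi, Thobaben, and Skoglund may be conditioned on an auxiliary random variable. When this variable is the algorithm's entire random seed, the bound becomes on-average argument stability. This work asks how much such conditioning must cost when the algorithm is implemented in the best possible way. The cost can be total: there is an algorithm on a Euclidean ball of polynomial dimension that is uniformly $O(1/n)$-stable in Wasserstein distance, while every implementation of it has argument stability $\Omega(1)$. In dimension $D$, a Wasserstein bound of $1/n$ deteriorates in the worst case by the factor $\min\{\sqrt D,n\}$, up to logarithms. Changing the algorithm does not remove the gap. For a certain Lipschitz loss, the Wasserstein bound certifies an excess risk of $O(1/n)$, whereas argument stability certifies no rate faster than $1/\sqrt{n\log n}$ for any algorithm.

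## 1 Introduction

A *learning algorithm* $P_{W|S}$ assigns a distribution over hypotheses to every dataset $S=(Z_1,\dots,Z_n)$, whose samples are independent with common law $P_Z$. A loss $\ell$ gives each hypothesis a *population risk* $\mathscr L_{P_Z}(w)\triangleq\mathbb E[\ell(w,Z)]$ and an *empirical risk* $\mathscr L_S(w)\triangleq\frac1n\sum_i\ell(w,Z_i)$. The *expected generalization error* is
$$\overline{\mathrm{gen}}(W,S)\triangleq\mathbb E[\mathscr L_{P_Z}(W)-\mathscr L_S(W)].$$

In [2], this error is controlled by the mutual information $I(W;S)$. Later, [3] compares the laws of the hypothesis with and without a random subset of the samples. It also conditions on a variable $R$ independent of the data, such as the batch indices of a stochastic gradient method. The Wasserstein version is [1, Theorem 2]; see also [4]. For subsets of size one and an $L$-Lipschitz loss, it reads
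$$|\overline{\mathrm{gen}}(W,S)|\le\frac Ln\sum_{i=1}^n\mathbb E\big[\mathbb W(P_{W|S,R},P_{W|S^{-i},R})\big].\tag{1}$$

Unlike its relative entropy counterpart, (1) stays finite on a bounded hypothesis space when $R$ contains *all* the randomness of the algorithm. If $W=A(S,R)$, its $i$-th summand is the expected distance between two runs that share the seed $R$ and differ in sample $i$. This is on-average argument stability, the usual tool for analyzing stochastic optimization [5, 6, 7]. Since an algorithm can be written as $A(S,R)$ in many ways, a question arises. *Can the seed always be chosen so that conditioning on it costs little, or does the Wasserstein bound prove more than any shared-seed analysis?*

For the discrete metric, correlated sampling [8] shows that the cost is a constant factor; the same device connects total variation to replicability [14]. For other metrics, simultaneous couplings of many distributions are constructed in [9, 10], and obstructions appear in [10, 11]. In particular, Li and Anantharam [10] obtain the sharp dimension dependence for the costs $\|x-y\|^q$, $q<1$. These obstructions concern arbitrary families of distributions and all pairs in the family. Here the family must be stable as a function of $n$ samples, and only neighboring i.i.d. datasets count.

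In parallel, Kumabe and Yoshida [12] distinguish Lipschitz graph algorithms with and without shared randomness, and convert their own algorithms from one kind to the other. An analogous distinction for data structures, weak versus strong history independence, is known to have a cost [13].

This paper makes three contributions:

- It constructs an algorithm for which conditioning on the seed costs a factor of order $n$ in every implementation, which is the largest possible (Theorem 1).
- It determines, up to logarithms, how the cost depends on the dimension (Theorem 2). The matching upper bound follows from [10].
- It gives a learning problem on which the two forms of (1) certify different rates even when the algorithm is free to change (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

The sample space $\mathcal Z$ is finite, and the hypothesis space is the Euclidean unit ball $\mathbb B^D$. The Wasserstein distance of order one is $\mathbb W$. The inequality $\mathbb W_\infty(P,P')\le\varepsilon$ means that $P$ and $P'$ can be coupled within distance $\varepsilon$ almost surely.

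The dataset without $Z_i$ is $S^{-i}$, and $S^{(i)}$ is the dataset with $Z_i$ replaced by an independent copy. The letter $c$ denotes positive absolute constants, and logarithms are natural.

### 2.2 Necessary definitions, remarks, and lemmas

**Definition 1.** The *Wasserstein stability* of an algorithm is
$$\beta\triangleq\sup_{P_Z}\frac1n\sum_{i=1}^n\mathbb E\big[\mathbb W(P_{W|S},P_{W|S^{-i}})\big].$$

**Definition 2.** An *implementation* of $P_{W|S}$ consists of a seed $R$, independent of $S$, and a measurable map $A$ with $A(s,R)\sim P_{W|s}$ for all $s$. Like the algorithm, it does not depend on $P_Z$. Its *argument stability* is
$$\alpha\triangleq\sup_{P_Z}\frac1n\sum_{i=1}^n\mathbb E\|A(S,R)-A(S^{(i)},R)\|.$$

Thus $L\beta$ and $L\alpha$ are the worst-case values of (1) with no conditioning and with full conditioning.

**Remark 1.** Convexity and the triangle inequality give
$$\mathbb E[\mathbb W(P_{W|S},P_{W|S^{-i}})]\le\mathbb E[\mathbb W(P_{W|S},P_{W|S^{(i)}})]\le2\,\mathbb E[\mathbb W(P_{W|S},P_{W|S^{-i}})],$$
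where $P_{W|S^{(i)}}$ is the output law on input $S^{(i)}$. In particular, $\beta\le\alpha$.

The following three results are used without proof.

**Lemma 1** ([10, Theorem 6]). *For $0<q<1$, any finite family $(P_a)$ of distributions on $\mathbb R^D$ has a coupling $(W_a)$ such that, for all $a,a'$,*
$$\mathbb E\|W_a-W_{a'}\|^q\le\frac{10.55}{1-q}D^{q/2}\inf_{X\sim P_a,\,X'\sim P_{a'}}\mathbb E\|X-X'\|^q.$$

**Lemma 2** (Hypercontractivity on the circle [15], tensorized). *Let $\mathsf T$ be convolution with $\mathcal N(0,\sigma^2I_N)$ on $(\mathbb R/2\pi\mathbb Z)^N$. Under the uniform probability measure, $\|\mathsf Th\|_2\le\|h\|_p$ for $p=1+e^{-\sigma^2}$.*

**Lemma 3** ([16]). *The predicate "more than half of $k$ variables are true" is computed by a formula of binary AND and OR gates with $O(k^{5.3})$ leaves.*

## 3 The Price of a Shared Seed

The largest possible gap between $\alpha$ and $\beta$ is established in §3.1, its dependence on the dimension in §3.2, and its effect on learning rates in §3.3. Each theorem is followed by an outline, and the full proofs are in the appendices.

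### 3.1 A stable algorithm with no stable implementation

**Theorem 1.** *For every $n\ge2000$, there is an algorithm with values in $\mathbb B^D$, $D=O(n^{20})$, such that*
$$\mathbb W_\infty(P_{W|s},P_{W|s'})\le\frac{121}{n}$$
*whenever $s$ and $s'$ differ in one sample, while every implementation satisfies*
$$\alpha\ge\frac1{2100}.$$

Without conditioning, (1) gives $|\overline{\mathrm{gen}}|\le121L/n$ for every $L$-Lipschitz loss and every $P_Z$. With full conditioning, its worst-case value does not vanish. The stability of this algorithm holds for all neighboring datasets, whereas the instability of its implementations already holds on average.

The factor $n$ is maximal. Suppose that neighboring output laws are within $\varepsilon$ in $\mathbb W$. Coupling each $P_{W|s}$ optimally to a single $P_{W|s_0}$ then gives $\alpha\le2n\varepsilon$.

#### 3.1.1 Outline of the proof

The algorithm estimates a point $x$ in the quotient of a torus by an error-correcting code, and outputs a uniformly random representative of it. Uniform measures on cosets of a code are used for a different purpose in [11]. The output law moves no more than the estimate does. An implementation, however, must select a representative, and distinct representatives are far apart.

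In high dimension, two independent noisy observations of $x$ almost never lead to the same selection. This alone is insufficient, since an implementation could make its selection from $Z_1$ only. Therefore, $x$ is secret-shared among the samples, so that a constant fraction of them reveals nothing about it. The redundancy of the sharing keeps the estimate stable, and its secrecy forces the selection to have total influence $\Omega(n)$.

### 3.2 Dependence on the dimension

In low dimension, the coupling of [10] limits the gap.

**Proposition 1.** *For $n\ge3$, every algorithm with values in $\mathbb B^D$ and $\beta\le1/n$ has an implementation with*
$$\alpha\le\frac1n\min\{58\sqrt D\log n,\ 2n\}.$$

*Proof.* Apply Lemma 1 to the family $(P_{W|s})$, and take the coupled family as the seed. On the ball, $\|w-w'\|\le2^{1-q}\|w-w'\|^q$. Jensen's inequality and Remark 1 give $\alpha\le21.1\sqrt D\,n^{-q}/(1-q)$. Set $q=1-1/\log n$. The bound $\alpha\le2$ always holds. ∎

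This is sharp up to logarithms throughout the range of $D$.

**Theorem 2.** *For all sufficiently large $n$ and $D$, there is an algorithm with values in $\mathbb B^D$ and $\beta\le1/n$ such that every implementation satisfies*
$$\alpha\ge\frac cn\min\Big\{\sqrt{\frac D{\log D}},\ \frac n{\log n}\Big\}.$$

Hence, up to logarithms, $D=n^2$ is the dimension at which a shared seed can destroy a guarantee of order $1/n$.

#### 3.2.1 Outline of the proof

Now $x$ is a sum of $m$ keys, and each informative sample is a noisy copy of one key. Noise of size $1/m$ keeps the total Wasserstein sensitivity bounded. Once $D$ exceeds about $m^2\log m$, refreshing the noise of any one key changes the selected representative with constant probability. Stopping at a random prefix of the data keeps the algorithm stable for distributions under which keys are rare or missing.

### 3.3 Consequences for learning rates

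Theorems 1 and 2 fix the algorithm. One might still hope to replace it with an equally accurate algorithm that has a stable implementation. Write
$$\mathcal E\triangleq\sup_{P_Z}\Big\{\mathbb E[\mathscr L_{P_Z}(W)]-\min_w\mathscr L_{P_Z}(w)\Big\}$$
for the worst-case excess risk.

**Theorem 3.** *For every sufficiently large $n$, there is a nonnegative $1$-Lipschitz loss on $\mathbb B^D$, $D=n^{O(1)}$, with the following properties.*

*(a) For every sample size $n'$, some randomized empirical risk minimizer satisfies $\mathcal E\le\beta\le242/n'$.*

*(b) At sample size $n$, every implementation of every algorithm satisfies*
$$\mathcal E+\alpha\ge\frac c{\sqrt{n\log n}}.$$

Part (b) is optimal up to $\sqrt{\log n}$ among all problems satisfying (a). Indeed, by the subsampling idea of [20], running the learner on only $\lceil\sqrt n\rceil$ samples gives $\mathcal E+\alpha=O(1/\sqrt n)$.

The loss is necessarily non-convex. For a convex loss, the deterministic algorithm $\mathbb E[W\mid S]$ has no larger risk and satisfies $\alpha\le2\beta$.

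#### 3.3.1 Outline of the proof

The problem consists of $k$ mean estimation tasks with squared loss. The means encode the shares of a secret, and a data-independent penalty requires the hypothesis to carry a representative of that secret. The sample means, together with a random representative, are Wasserstein stable.

Conversely, any learner with excess risk below $c/k$ must select a representative. The argument of §3.1 then gives $\alpha\ge ck/(n\log n)$. The two constraints balance at $k=\sqrt{n\log n}$.

## 4 Discussion

The Wasserstein distance in (1) chooses a separate coupling for each comparison, while a shared seed must supply all these couplings at once. The difference is a constant factor for the discrete metric, but it can be a factor of order $n$ in Euclidean space. The random-subset bound of [1] is therefore polynomially stronger than argument stability, both for a given algorithm and for a given learning problem.

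### 4.1 Limitations and future work

**Dimension in Theorem 1.** The exponent $20$ is not optimized. Proposition 1 shows that it cannot be below $2$, and Theorem 2 reaches $2$, up to logarithms, only for on-average Wasserstein stability.

**Scope of the lower bounds.** The proofs use that an implementation does not know $P_Z$. They also concern distances between hypotheses in the Euclidean metric, and do not restrict stability measured through the loss or through a metric tailored to it.

**Specific algorithms.** The examples are artificial. Their source of instability, a hypothesis determined only up to a large symmetry group, also occurs in neural networks and matrix factorization. Whether a polynomial gap appears for the usual algorithms in those models remains open.

## References

[1] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*, 2021.

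[2] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[3] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.

[4] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*, 2016.

[5] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[6] T. Liu, G. Lugosi, G. Neu, D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.

[7] Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[8] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

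[9] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[10] C. T. Li, V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[11] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

[12] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[13] N. Buchbinder, E. Petrank. Lower and upper bounds on obtaining history independence. *CRYPTO*, 2003.

[14] A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. *ICML*, 2023.

[15] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*, 1980.

[16] L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.

[17] J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

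[18] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

## A Common constructions

### A.1 Lifts and readings

Let $G=(\mathbb R/2\pi\mathbb Z)^N$. For $v\in G$, let $|v|$ be $N^{-1/2}$ times the least Euclidean norm of a real representative. The map
$$\iota(v)=N^{-1/2}(\cos v_l,\sin v_l)_{l\le N}$$
is $1$-Lipschitz and takes values in the unit sphere of $\mathbb R^{2N}$.

Let $C\subseteq\{0,\pi\}^N$ be a maximal subgroup whose nonzero elements have at least $N/4$ nonzero coordinates. By maximality, the Hamming balls of radius $N/4$ around $C$ cover $\{0,\pi\}^N$. This gives the Gilbert–Varshamov estimate $|C|\ge2^{(1-h_2(1/4))N}\ge e^{N/8}$, where $h_2$ is the binary entropy.

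Let $Q=G/C$, with classes $[v]$ and $|[v]|=\min_{a\in C}|v+a|$. The *lifts* of $x\in Q$ are the points $\iota(v)$ with $[v]=x$. They have two properties.

- Distinct lifts of $x$ are at distance at least $1$, since adding a nonzero codeword negates at least $N/4$ coordinate pairs.
- The lifts of $x$ and $x'$ can be matched bijectively within distance $|x-x'|$, by translating with a shortest representative of $x'-x$. Hence uniform lifts can be coupled within that distance.

Two vectors *agree on $x$* if both are at distance less than $1/4$ from the same lift of $x$.

Given $0<\tau\le1/8$, fix a $\tau$-net $Q_\tau\subset Q$ with at most $\lceil2\pi/\tau\rceil^N$ points. A *reading* of $x$ is $x+[\tau\xi]$, with $\xi\sim\mathcal N(0,I_N)$, rounded to a nearest point of $Q_\tau$ by a fixed rule. The Chernoff bound gives $\mathbb P\{\|\xi\|>2\sqrt N\}\le e^{-N/2}$. Thus a reading is within $3\tau$ of $x$ except with probability $e^{-N/2}$.

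The next lemma uses hypercontractivity to limit agreement, as in [18].

**Lemma 4.** *Let $X$ be uniform on $Q$, and fix $x_1,\dots,x_M\in Q$. Suppose that $W$ and $W'$ are each computed from their own readings of $X+x_1,\dots,X+x_M$ and their own private randomness. All noise vectors and private randomness are independent of each other and of $X$. Then*
$$\mathbb P\{W,W'\text{ agree on }X\}\le3\exp\Big(-\frac{N\tau^2}{24M}\Big).$$

*Proof.* Write $X=[V]$ with $V$ uniform on $G$. Let $\bar\xi$ be the average of the $M$ noise vectors used for $W$, and put $Y=V+\tau\bar\xi$. The residuals $\xi_l-\bar\xi$ are independent of $(V,\bar\xi)$. Hence $W=f([Y],\omega)$, where $\omega$ is independent of $(V,Y)$. Define
$$h(y)=\mathbb P\{\|f([y],\omega)-\iota(y)\|<1/2\}.$$
The separation of the lifts gives $\sum_{a\in C}h(y+a)\le1$, so $\int h\le1/|C|$. Define $Y'$ and $h'$ likewise for $W'$.

Except with probability $2e^{-N/2}$, both $Y$ and $Y'$ are within $2\tau\le1/4$ of $V$. In that case, agreement at $\iota(V+a)$ implies $\|W-\iota(Y+a)\|<1/2$ and $\|W'-\iota(Y'+a)\|<1/2$. With $\sigma^2=\tau^2/M$, the probability of agreement is therefore at most
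$$2e^{-N/2}+\sum_{a\in C}\mathbb E[h(Y+a)h'(Y'+a)]=2e^{-N/2}+|C|\,\langle\mathsf Th,\mathsf Th'\rangle.$$
Since $0\le h,h'\le1$, Cauchy–Schwarz and Lemma 2 bound the last term by
$$|C|^{1-2/p}=|C|^{-\tanh(\sigma^2/2)}\le e^{-N\sigma^2/24}.\qquad∎$$

### A.2 Resampling within a label

In every construction, a sample carries a *label*. Let $\hat S^{(i)}$ be $S$ with $Z_i$ redrawn conditionally on its label. Let $\hat S^j$ be $S$ with all samples of label $j$ so redrawn.

**Lemma 5.** *For every implementation and every $P_Z$,*
$$\sum_j\mathbb E\|A(S,R)-A(\hat S^j,R)\|\le\sum_{i=1}^n\mathbb E\|A(S,R)-A(\hat S^{(i)},R)\|\le2n\alpha.$$

*Proof.* For the first inequality, condition on the labels and redraw the samples one at a time. Every intermediate dataset has the conditional law of $S$, so the triangle inequality gives the claim. For the second, pass through $S^{(i)}$ and note that $(S,S^{(i)})$ and $(\hat S^{(i)},S^{(i)})$ have the same law. ∎

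The inequalities persist after averaging over a random $P_Z$ independent of the seed.

### A.3 Secret sharing and a stable decoder

Let $k\ge200$, and take the formula of Lemma 3, with $\Lambda$ leaves. *Party* $j$ owns the leaves marked with variable $j$. Following [17], a *sharing* $K$ assigns an element of $Q$ to each node, so that both children of an OR gate equal their parent and the children of an AND gate sum to their parent. Sharings form a compact abelian group $\mathcal K$. The *secret* $x(K)$ is the value at the root.

For $I\subseteq[k]$, set exactly the variables in $I$ to true.

- **Reconstruction.** If $|I|>k/2$, then $x(K)$ is the sum of $K_l$ over a fixed set of leaves owned by $I$. To find this set, descend from the root through true nodes, taking one child at OR gates and both at AND gates.
- **Secrecy.** If $|I|\le k/2$, there is a set $F_I$ of nodes, containing the root and no leaf owned by $I$, such that $x\mathbf 1_{F_I}\in\mathcal K$ for every $x\in Q$. To find it, descend through false nodes, taking both children at OR gates and one at AND gates.

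Set $\tau=1/(6\Lambda k)$, and let $\mathcal Y_j$ be the finite set of assignments of points of $Q_\tau$ to the leaves of party $j$. A *word* is an element $u\in\prod_j(\mathcal Y_j\cup\{*\})$. Its entry $u_j$ *fits* $K$ if $u_j\ne*$ and its value at each leaf $l$ of party $j$ is within $3\tau$ of $K_l$. By reconstruction,
$$|x(K)-x(K')|\le6\Lambda\tau=1/k\quad\text{if more than $k/2$ entries fit both $K$ and $K'$.}\tag{2}$$

Let $e(u)$ be the least number of entries that do not fit $K$, over all sharings $K$, and fix a minimizer $K(u)$. Define $\kappa_u$ as the law of
$$\big(1-5e(u)/k\big)_+\cdot\big(\text{a uniform lift of }x(K(u))\big).$$

**Lemma 6.** *(a) If $u$ and $u'$ differ in one entry, then $\mathbb W_\infty(\kappa_u,\kappa_{u'})\le6/k$.*

*(b) If at most $k/50$ entries of $u$ do not fit $K$, then every point in the support of $\kappa_u$ is within $0.105$ of a lift of $x(K)$.*

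*Proof.* (a) Since $|e(u)-e(u')|\le1$, the two scalar factors differ by at most $5/k$. This suffices if either is zero. Otherwise, more than $3k/5-1\ge k/2$ entries fit both $K(u)$ and $K(u')$. By (2), the lifts can then be coupled within $1/k$.

(b) Here $e(u)\le k/50$, so the scalar factor is at least $0.9$. Moreover, (2) gives $|x(K(u))-x(K)|\le1/k\le0.005$. ∎

### A.4 Selecting a lift requires linear influence

Let $K$ be uniform on $\mathcal K$. For each party $j$, let the *block* $B_j$ consist of $b$ independent readings of each of its leaves, together with independent private randomness. The blocks are independent given $K$. Take
$$N=3b\Lambda k/\tau^2=108\,b\Lambda^3k^3.\tag{3}$$

**Lemma 7.** *Let $W=f(B_1,\dots,B_k,R)\in\mathbb R^{2N}$, where $R$ is independent of $K$ and the blocks. Let $W^j$ result from redrawing $B_j$ given $K$. If $W$ is within $1/8$ of a lift of $x(K)$ with probability at least $1/2$, then*
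$$\sum_{j=1}^k\mathbb E\|W-W^j\|\ge\frac k{100}.$$

*Proof.* Let $\psi(t)=\min\{1,(2-8t)_+\}$. Given $K$, define $\Phi(w)=(\psi(\|w-\zeta\|))_\zeta$, where $\zeta$ ranges over the lifts of $x(K)$. This vector has at most one nonzero coordinate, and
$$\|\Phi(w)-\Phi(w')\|^2\le8\|w-w'\|.$$
Indeed, if the two vectors have different nonzero coordinates, the left side is at most $2$ and $\|w-w'\|\ge1/2$. Otherwise, the inequality holds because $\psi$ is $8$-Lipschitz with values in $[0,1]$.

*Low influence implies correlation.* Given $(K,R)$, take the Efron–Stein decomposition $\Phi(W)=\sum_{H\subseteq[k]}\Phi_H$ with respect to the blocks [19, Chapter 8]. Put $a_H=\mathbb E\|\Phi_H\|^2$, where the expectation also averages over $(K,R)$. Then $a\triangleq\sum_Ha_H=\mathbb E\|\Phi(W)\|^2\ge1/2$, and
$$\mathcal I\triangleq\sum_H|H|a_H=\frac12\sum_j\mathbb E\|\Phi(W)-\Phi(W^j)\|^2\le4\sum_j\mathbb E\|W-W^j\|.\tag{4}$$

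Let $I$ contain each party independently with probability $1/4$. Form $W'$ by keeping the blocks in $I$ and redrawing the others. By Jensen's inequality,
$$\mathbb E\langle\Phi(W),\Phi(W')\rangle=\sum_H4^{-|H|}a_H\ge a\,4^{-\mathcal I/a}\ge\tfrac12\,16^{-\mathcal I}.\tag{5}$$

*Secrecy prevents correlation.* The inner product in (5) is at most the indicator that $W$ and $W'$ agree on $x(K)$. Hoeffding's inequality gives $\mathbb P\{|I|>k/2\}\le e^{-k/8}$.

Fix $I$ with $|I|\le k/2$. Take independent uniform elements $K^0\in\mathcal K$ and $X\in Q$, and represent $K$ as
$$K=K^0+(X-x(K^0))\mathbf 1_{F_I}.$$
This sharing is uniform, because $X-x(K^0)$ is independent of $K^0$, and its secret is $X$. On the leaves owned by $I$ it coincides with $K^0$.

Condition on $K^0$, $R$, and the blocks in $I$. Then $X$ is still uniform. Each of $W$ and $W'$ is computed from its own readings of at most $b\Lambda$ known translates of $X$; its remaining readings, of leaves outside $F_I$, count as private randomness. By Lemma 4 and (3), they agree with probability at most $3e^{-k/8}$.

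Comparison with (5) gives $16^{-\mathcal I}\le8e^{-k/8}$. For $k\ge200$, this implies $\mathcal I\ge k/25$, and (4) concludes the proof. ∎

## B Proofs of the theorems from Section 3

### B.1 Proof of Theorem 1

Take $k=\lfloor n/10\rfloor$ and $b=n$. By (3), $D=2N=O(n^{20})$. A sample is a pair $(j,y)$ with label $j\in[k]$ and value $y\in\mathcal Y_j$. Let $u(s)_j$ be the first value with label $j$ in $s$, or $*$ if there is none, and set $P_{W|s}=\kappa_{u(s)}$.

Replacing one sample changes at most two entries of $u(s)$. Lemma 6(a) gives $\mathbb W_\infty\le12/k\le121/n$.

For the lower bound, draw a uniform sharing $K$. Let $P_Z$ choose a uniform label $j$ and fresh readings of the leaves of party $j$. Each entry of $u(S)$ fails to fit $K$ with probability at most $e^{-10}+\Lambda e^{-N/2}\le1/100$. By Markov's inequality and Lemma 6(b), the output is within $1/8$ of a lift of $x(K)$ with probability at least $1/2$.

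Generate $S$ by letting sample $i$ use the $i$-th readings in the block of its label. For any implementation, Lemma 7 now applies with the seed and the label sequence together in the role of $R$. Combined with Lemma 5, it gives $2n\alpha\ge k/100$, so $\alpha\ge1/2100$. ∎

### B.2 Proof of Theorem 2

Let $N=\lfloor D/2\rfloor$. For an integer $m\ge1$, put
$$\tau=\frac1{24m},\qquad r=4\log(8m),\qquad M=\lceil10r\rceil.$$
Choose the largest $m$ with $mr\le n$ and $N\ge96M/\tau^2$. For large $n$ and $D$, it satisfies $m\ge c\min\{\sqrt{D/\log D},\,n/\log n\}$.

**The algorithm.** A sample is either a blank or a pair in $[m]\times Q_\tau$. The blank has its own label. A list of samples is *complete* if every label in $[m]$ occurs, and *consistent* if values with the same label are pairwise within $6\tau$.

The algorithm draws $T$ uniformly from $[n]$. If the first $T$ samples are complete and consistent, it sums the first value of each label and outputs a uniform lift of the sum. Otherwise, it outputs $0$.

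**Wasserstein stability.** Fix any $P_Z$ and condition on $T=t$. Call $i\le t$ *critical* if deleting it from the prefix changes completeness or consistency.

If $i$ is critical in neither $S$ nor $S^{(i)}$, both prefixes have the same status as their common sublist. When they are complete and consistent, deleting $i$ from either changes its sum by at most $6\tau$, and does so only if $i$ is the first occurrence of its label. Since $S$ and $S^{(i)}$ have the same law,
$$\sum_i\mathbb E[\mathbb W(P_{W|S,T=t},P_{W|S^{(i)},T=t})]\le4\,\mathbb E[\#\text{critical indices}]+12\tau m.$$

At most two indices are critical for consistency, since each must belong to every inconsistent pair. By exchangeability, the expected number critical for completeness is $tp_t$, where $p_t$ is the probability that the prefix first becomes complete at time $t$. Its average over $t$ is $\frac1n\sum_ttp_t\le1$. Joint convexity of $\mathbb W$ and Remark 1 give $n\beta\le12+1/2\le13$.

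**Instability of every implementation.** Draw $K_1,\dots,K_m$ independently and uniformly from $Q$, and let $X=\sum_jK_j$. Under $P_Z$, each label $j\in[m]$ has probability $r/n$ and comes with a fresh reading of $K_j$. The remaining mass is on the blank.

With probability at least $1/2$, $T\ge n/2$. In that case, the prefix is incomplete with probability at most $me^{-r/2}\le1/64$, and some reading errs by more than $3\tau$ with probability at most $mre^{-N/2}\le1/64$. Hence $W$ is within $3\tau m=1/8$ of a lift of $X$ with probability at least $0.48$. This statement concerns only the joint law of $(X,W)$, so it holds for every implementation.

Let $W^j=A(\hat S^j,R)$. Label $j$ occurs more than $M$ times with probability at most $0.1$. Otherwise, condition on the seed, the labels, and the keys and values of all other labels. Then $X$ is uniform and $K_j$ is a known translate of it, so Lemma 4 applies. In total, $W$ and $W^j$ agree on $X$ with probability at most $0.1+3e^{-4}\le0.16$.

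Thus $\|W-W^j\|\ge1/8$ with probability at least $0.32$, and Lemma 5 gives $2n\alpha\ge m/25$. Dividing all outputs by $13$ proves the theorem. ∎

### B.3 Proof of Theorem 3

Use §A.3–A.4 with $k=\lceil\sqrt{n\log n}\rceil$ and $b=2$. Samples are pairs $(j,y)$ with $y\in\mathcal Y_j$.

**The loss.** For each $j$, choose unit vectors $\phi(y)\in\mathbb R^d$, $y\in\mathcal Y_j$, whose pairwise inner products have absolute value at most $0.01$. Random sign vectors achieve this with $d=O(\max_j\log|\mathcal Y_j|)=n^{O(1)}$.

An entry $u_j$ is *compatible* with $v_j\in\mathbb B^d$ in either of two cases:

- $u_j\ne*$ and $\langle v_j,\phi(u_j)\rangle\ge0.1$;
- $u_j=*$ and $\langle v_j,\phi(y)\rangle\le0.4$ for all $y\in\mathcal Y_j$.

Let $\mathcal W_0$ consist of the points
$$w=\Big(\frac{v_1}{2k},\dots,\frac{v_k}{2k},\frac\zeta2\Big)$$
such that $v_j\in\mathbb B^d$ and $\zeta\in\operatorname{supp}\kappa_u$ for some word $u$ compatible with $v$ in every entry. This is a compact subset of $\mathbb B^D$, where $D=kd+2N$. On it, the function $\ell_0(w,(j,y))=\|v_j-\phi(y)\|^2/(8k)$ is $1$-Lipschitz. On the whole ball, define
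$$\ell(w,z)=\frac13\Big(\min_{w_0\in\mathcal W_0}\{\ell_0(w_0,z)+\|w-w_0\|\}+2\operatorname{dist}(w,\mathcal W_0)\Big).$$
This loss is $1$-Lipschitz and equals $\ell_0/3$ on $\mathcal W_0$. If $\Pi$ is a measurable nearest-point map onto $\mathcal W_0$, then
$$3\ell(w,z)\ge\ell_0(\Pi w,z)+\|w-\Pi w\|.\tag{6}$$

**Proof of (a).** Given a list of samples, let $n_j$ be the number with label $j$. Let $q_j$ be the empirical distribution of their values, with $q_j=0$ if $n_j=0$. Set
$$v_j=\sum_yq_j(y)\phi(y),\qquad\omega_j(y)=\min\{1,(10q_j(y)-2)_+\}.$$
Independently for each $j$, draw $u_j=y$ with probability $\omega_j(y)/\max\{1,\|\omega_j\|_1\}$, and $u_j=*$ with the remaining probability. Then draw $\zeta\sim\kappa_u$ and output the corresponding $w$.

Note that $|\langle v_j,\phi(y)\rangle-q_j(y)|\le0.01$. A value $y$ is drawn only if $q_j(y)>0.2$, and $*$ only if $q_j(y)<0.3$ for all $y$. So the output lies in $\mathcal W_0$. Since each $v_j$ is a sample mean, (6) shows that the output minimizes the empirical risk over the ball. By (1), $\mathcal E\le\beta$.

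Deleting a sample with label $j$ changes $q_j$ by at most $2/n_j$ in $\ell_1$. It therefore changes $v_j$ by at most $2/n_j$, and $\omega_j$ by at most $20/n_j$ in $\ell_1$. The normalization of $\omega_j$ is $2$-Lipschitz, so the law of $u_j$ changes by at most $40/n_j$ in total variation. By Lemma 6(a), the output law moves in $\mathbb W$ by at most
$$\frac1{2k}\cdot\frac2{n_j}+\frac12\cdot\frac{40}{n_j}\cdot\frac6k=\frac{121}{kn_j}.$$
These quantities sum to at most $121$ over the samples. Comparing both $S$ and $S^{(i)}$ with their common sublist gives $\beta\le242/n'$.

**Proof of (b).** Put $\delta=1/(4n)$ and $\gamma=2\log\frac{1-\delta}\delta\le2\log(4n)$. Draw a uniform sharing $K$. For each $j$, draw two independent readings $y_j,y_j'\in\mathcal Y_j$ of the leaves of party $j$. Draw also an independent $t_j$ with density $1/(\gamma t(1-t))$ on $[\delta,1-\delta]$.

Under $P_Z$, the label $j$ is uniform, and the value is $y_j'$ with probability $t_j$ and $y_j$ otherwise. To generate $S$, take independent uniform variables $\theta_{ij}\in[0,1]$, and give sample $i$ with label $j$ the value $y_j'$ when $\theta_{ij}\le t_j$. The blocks are $B_j=(y_j,y_j',t_j,(\theta_{ij})_i)$.

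*Step 1: an accurate learner selects a lift.* Suppose that $\mathcal E\le10^{-6}/k$, and let $v_j^\star=(1-t_j)\phi(y_j)+t_j\phi(y_j')$. The rule in (a), applied to the true conditional distributions, produces a point of $\mathcal W_0$ with these means. Let $v$, $\zeta$, and $u$ correspond to $\Pi W$. By (6),
$$3\mathcal E\ge\mathbb E\Big[\frac1{8k^2}\sum_j\|v_j-v_j^\star\|^2+\|W-\Pi W\|\Big].\tag{7}$$

If $\|v_j-v_j^\star\|<0.09$, then $\langle v_j,\phi(y)\rangle>0.4$ for one $y\in\{y_j,y_j'\}$, and $\langle v_j,\phi(y)\rangle<0.1$ for every $y$ outside this set. Compatibility then forces $u_j\in\{y_j,y_j'\}$. By (7), the expected number of remaining indices is at most $24k^2\mathcal E/0.09^2\le0.003k$. Their number thus exceeds $k/50$ with probability at most $0.15$.

Also by (7), $\|W-\Pi W\|>0.01$ has probability at most $0.01$. Some reading errs by more than $3\tau$ with probability at most $2\Lambda e^{-N/2}\le0.01$. Outside these three events, Lemma 6(b) places twice the last component of $W$ within $0.105+0.02=1/8$ of a lift of $x(K)$. Lemma 7, with the seed and the labels as $R$, gives
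$$\sum_j\mathbb E\|W-W^j\|\ge k/200,\tag{8}$$
where $W^j$ is the output after redrawing $B_j$.

*Step 2: from blocks to single samples.* This step is a version of Russo's formula. Let $S^{i\to y}$ be $S$ with the value of sample $i$ set to $y$. With $t_j$ set to $t\in[0,1]$ and all else unchanged, define
$$g_j(t)=\mathbb E\sum_{i\text{ with label }j}\big\|A(S^{i\to y_j},R)-A(S^{i\to y_j'},R)\big\|.$$
As $t_j$ sweeps from $0$ to $1$, sample $i$ switches at the independent uniform time $\theta_{ij}$. Hence the path traced by the output has expected length $\int_0^1g_j$.

Let the redrawn block have readings $\bar y_j,\bar y_j'$ and parameter $\bar t_j$. The two datasets can be joined in three stages:

1. Lower $t_j$ to $0$, so that all values with label $j$ equal $y_j$.
2. Sweep from $y_j$ to $\bar y_j$.
3. Sweep from $\bar y_j$ toward $\bar y_j'$ with the redrawn uniform variables, stopping at $\bar t_j$.

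Each stage is part of a full sweep with the same law as the original one. Therefore $\mathbb E\|W-W^j\|\le3\int_0^1g_j$.

The function $g_j$ is a nonnegative combination of terms $t^a(1-t)^{a'}$ with $a+a'<n$. For $t\le\delta$, it follows that $g_j(t+\delta)\ge(1-2\delta)^ng_j(t)\ge g_j(t)/2$, and the symmetric bound holds near $1$. Hence
$$\mathbb E\|W-W^j\|\le9\int_\delta^{1-\delta}g_j.\tag{9}$$

Finally, redrawing a sample within label $j$ switches between the two readings with probability $2t_j(1-t_j)$. Lemma 5, (9), and (8) yield
$$2n\alpha\ge\sum_j\mathbb E[2t_j(1-t_j)g_j(t_j)]=\frac2\gamma\sum_j\int_\delta^{1-\delta}g_j\ge\frac k{900\gamma}.$$

Thus either $\mathcal E>10^{-6}/k$ or $\alpha\ge k/(3600\,n\log(4n))$. With $k=\lceil\sqrt{n\log n}\rceil$, both alternatives give $\mathcal E+\alpha\ge c/\sqrt{n\log n}$. ∎
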